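\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Stable revenue allocation in airlines problems:\\ a characterization of the egalitarian rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Airlines divide interline fares according to weights attached to flights. Berganti\~nos and Lorenzo (2025) support this practice with axioms, taking the passengers as given. We let seats be scarce and call a rule stable if there is always a booking that no coalition of airlines wants to change, that is, a strong Nash equilibrium. We consider all rules that ignore empty flights, hurt no airline when a passenger is added or a fare rises, and give each carrier of a lone ticket an amount that increases strictly and without bound with the fare. Suppose that there are at least twelve airports and infinitely many potential airlines, each able to operate any route. We prove that such a rule is stable if and only if it is egalitarian: each fare goes only to those of its carriers whose total revenue, measured on an airline-specific scale, is lowest. The only symmetric member of this family is the Dutta--Ray solution. No member is additive, and no choice of flight weights makes IATA's procedure stable. With $n$ airlines, every member of the family can lose all but about $1/n$ of the attainable revenue.
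\end{abstract}

\section{Introduction}

When a journey involves several airlines, its fare has to be divided among them. Under the procedure of the International Air Transport Association (IATA), each flight has a weight and each fare is divided in proportion to the weights. Berganti\~nos and Lorenzo (2025) model this situation and study the resulting \emph{weighted flights rules} axiomatically. Their motivation is that the division of revenue determines whether an alliance is stable. Their axioms, however, concern fairness for a given set of passengers, and they leave open which weights should be used.

In this paper we study stability directly. We add to their model a timetable with a limited number of seats, so that the airlines must decide whom to carry. A passenger flies only if all the airlines on the ticket agree. A coalition of airlines can therefore cancel any passenger who flies with one of its members, and accept any passenger who flies only with its members. A booking is stable if no coalition can make all its members better off in this way. A rule satisfies \emph{stability} if a stable booking exists whatever the demand and the timetable.

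We combine stability with three axioms that every weighted flights rule satisfies. \emph{Independence of empty flights} says that flights without passengers are irrelevant. \emph{Monotonicity} says that no airline loses when a passenger is added or a fare rises. \emph{Responsiveness} says that, when only one ticket is sold, the amount of each of its carriers increases strictly and without bound with the fare. We assume neither additivity nor symmetry. The division of a fare may depend on the routes, on the identity of airlines and passengers, and on all the other tickets sold.

Our main result (Theorem \ref{main}) describes all the rules that satisfy the four axioms, on a domain with at least twelve airports where any of infinitely many potential airlines may operate any route. Each such rule gives every airline a scale on which its total revenue is measured, and pays each fare only to those of its carriers that stand lowest on their scales. These rules are the egalitarian solution of Dutta and Ray (1989) and asymmetric versions of it due to Hokari (2002). None of the four axioms compares the amounts of two airlines, so the equalization comes from stability. Under these rules, moreover, every sequence of coalitional deviations ends at a stable booking.

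The theorem answers the question about weights. If a rule satisfying the four axioms does not depend on the currency unit, then it is described by weights, but these belong to airlines, not to flights, and they apply to total revenues, not to single tickets. The theorem also shows what stability costs. Every rule in the family can lose all but about $1/n$ of the attainable revenue when there are $n$ airlines, and none of them settles ticket by ticket. We close by describing the additive rules that are stable when coalitions can accept only one new passenger at a time. The Shapley value is one of them, and no weighted flights rule is.

\subsection{Related literature}

Kimms and \c{C}etiner (2012) share the revenue of an alliance through the nucleolus of a game with transferable utility. Hu $et$ $al$ (2013) choose proration rates for a given demand and then let the airlines manage their seats independently. In our paper the rule is fixed before demand is known, and it also governs the revenue of a deviating coalition.

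The closest result is due to Pycia (2012). In his model each agent joins one coalition, and a rule divides the output of that coalition. He characterizes the strictly monotonic and non-satiated rules that guarantee a stable partition. Farrell and Scotchmer (1988) had treated equal sharing, and Alcalde-Unzu $et$ $al$ (2024) show that solidarity suffices for stability without Pycia's regularity conditions. Our responsiveness axiom is Pycia's regularity, and our Lemma \ref{lone} and Proposition \ref{additive} carry his result over to itineraries. The main theorem goes beyond that setting, because an airline takes part in many overlapping tickets, can change many of them at once, and may be paid for one ticket according to all the others. Applying one of Pycia's rules to each ticket is then never stable. Theorem \ref{main} shows that each of them has exactly one extension that satisfies our axioms.

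Chen $et$ $al$ (2010) and Gopalakrishnan $et$ $al$ (2014) prove that generalized weighted Shapley values are the only budget-balanced rules that guarantee a pure Nash equilibrium in cost sharing games. Theorem \ref{main} is a result of the same kind for strong equilibrium, in a different class of games. Our notion of blocking is that of Dutta and Mutuswami (1997) for networks. Jackson and van den Nouweland (2005) relate a more demanding notion to equal division within components, assuming that the rule and the value function are anonymous. Another way to obtain stability is to restrict how the coalitions overlap, as in Bir\'o $et$ $al$ (2025).

The egalitarian rules themselves are not new. Besides Dutta and Ray (1989) and Hokari (2002), see the lexicographically optimal bases of Fujishige (1980). Calleja $et$ $al$ (2021) characterize the Dutta--Ray solution by core selection, aggregate monotonicity and a requirement that protects the poorest players. The last step of our proof uses monotonicity in a similar spirit. Our proof that egalitarian rules are stable is a lexicographic improvement argument, of the type studied by Harks $et$ $al$ (2013). The main contribution is the converse.

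\bigskip

Section 2 gives an example. Sections 3 and 4 present the model and the axioms. Section 5 contains the main theorem. Section 6 studies the Dutta--Ray rule and the loss of revenue, Section 7 studies additive rules, and Section 8 concludes.

\section{IATA's prorate system with scarce seats}

IATA's procedure can produce a cycle like the one in the roommates example of Gale and Shapley (1962).

\begin{example}\label{ex}
There are three airlines, and all flights have the same weight. Each flight departs once and has one seat left. Three passengers offer 300 each. We write $bc_1$ for the flight from $b$ to $c$ operated by airline 1.
\begin{center}
\begin{tabular}{l|ccc}
Itinerary & Airline 1 & Airline 2 & Airline 3\\ \hline
$ab_1,\ bc_1,\ cd_2$ & $200$ & $100$ & $0$\\
$bc_2,\ cd_2,\ du_3$ & $0$ & $200$ & $100$\\
$bc_1,\ cd_3,\ du_3$ & $100$ & $0$ & $200$
\end{tabular}
\end{center}
Any two passengers need a common seat, so at most one can fly. Airlines 2 and 3 gain by replacing the first passenger with the second. Airlines 1 and 3 gain by replacing the second with the third, and airlines 1 and 2 by replacing the third with the first. Any two airlines gain by leaving the empty booking. Hence no booking is stable.
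\end{example}

One might try to repair the procedure by changing the weights, or by dividing each fare equally between its carriers. Either change can remove this particular cycle. We will see that neither gives a stable rule.

\section{The model}

We follow the notation of Berganti\~nos and Lorenzo (2025). There is a finite set $V$ of airports, an infinite set $\mathcal N\subseteq\{1,2,\dots\}$ of potential airlines, and an infinite set of potential passengers. A \emph{route} is an ordered pair of distinct airports. Two routes are \emph{disjoint} if they have no airport in common. A \emph{flight} $(e,i)$ is a route $e$ operated by an airline $i$. An \emph{itinerary} is a nonempty sequence of consecutive flights, called its legs, that visits no airport twice.

An \textbf{airlines problem} is a tuple $A=(N,F,M,(f^j,p^j)_{j\in M})$. Here $F$ is a finite set of flights that connects all airports, $N$ is the set of airlines operating them, and $M$ is a finite, possibly empty, set of passengers. Passenger $j$ has an itinerary $f^j$ in $F$ and pays a fare $p^j>0$. We refer to a passenger, together with these data, as a \emph{ticket}. For $B\subseteq M$, the problem with only the tickets in $B$ is $A_{|B}$.

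We assume that $|V|\ge 12$ and that all such problems are admissible. Thus any airline may operate any route, although a given network $F$ may be sparse. Berganti\~nos and Lorenzo also allow the set of possible routes to be restricted. We need the larger domain only to prove that other rules are unstable.

A \textbf{rule} $R$ assigns to each problem a vector $R(A)\in\mathbb R^N_+$ whose coordinates add up to $\sum_{j\in M}p^j$. We put $R_i(A)=0$ for $i\notin N$.

Let $N^j$ be the set of airlines on ticket $j$. The ticket is \emph{online} if $|N^j|=1$ and \emph{interline} otherwise. For $J\subseteq M$ and a set $S$ of airlines we write
\[
N(J)=\bigcup_{j\in J}N^j,\qquad p(J)=\sum_{j\in J}p^j,\qquad x(S)=\sum_{i\in S}x_i,\qquad v_J(S)=\sum_{j\in J:\,N^j\subseteq S}p^j .
\]
A set of tickets is \emph{connected} if it cannot be partitioned into two nonempty sets with no airline in common.

\bigskip

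A \textbf{market} is a problem together with a timetable. The timetable is a finite set of \emph{departures}, each consisting of a flight, a date and a positive number of seats. Each leg of each passenger is assigned to one departure of that flight, with dates increasing along the itinerary. The passengers are now requests. A \textbf{booking} is a set $B\subseteq M$ that does not exceed the number of seats of any departure. Under booking $B$ the airlines receive $R(A_{|B})$.

A nonempty coalition $S\subseteq N$ \textbf{blocks} a booking $B$ through a booking $B'$ if
\begin{itemize}
\item $N^j\subseteq S$ for each $j\in B'\setminus B$;
\item $N^j\cap S\neq\emptyset$ for each $j\in B\setminus B'$;
\item $R_i(A_{|B'})>R_i(A_{|B})$ for each $i\in S$.
\end{itemize}
A booking is \textbf{stable} if no coalition blocks it.

This is a standard equilibrium notion. Let each airline name the passengers it is willing to carry, within its own seats, and let a passenger fly when all the airlines on the ticket name that passenger. Then $B$ is stable if and only if it is a strong Nash equilibrium (Aumann, 1959) for each airline to name exactly its passengers in $B$.

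\bigskip

Given a weight $w_e>0$ for each route, the \textbf{weighted flights rule} $W^w$ represents IATA's procedure. The \textbf{Shapley rule} $Sh$ is the Shapley value of the game $v_M$. They are given by
\[
W^w_i(A)=\sum_{j\in M}\frac{\sum_{e:(e,i)\in f^j}w_e}{\sum_{(e,k)\in f^j}w_e}\,p^j,
\qquad
Sh_i(A)=\sum_{j\in M:\,i\in N^j}\frac{p^j}{|N^j|}.
\]

We now define the egalitarian rules. A \textbf{scale system} is a family $\varphi=(\varphi_i)_{i\in\mathcal N}$ of increasing bijections of $[0,\infty)$. An airline $i$ that receives $x_i$ is at \emph{level} $\varphi_i(x_i)$.

A \emph{split} of $M$ is a family of numbers $x_i^j\ge0$, for $j\in M$ and $i\in N^j$, with $\sum_{i\in N^j}x_i^j=p^j$. Its \emph{totals} are $x_i=\sum_{j:\,i\in N^j}x_i^j$. Ticket $j$ \emph{pays} airline $i$ if $x_i^j>0$. The split is \emph{positive} if every ticket pays all its airlines. It is \emph{egalitarian} if each ticket pays only its airlines of lowest level:
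\[
x_i^j>0\quad\Longrightarrow\quad \varphi_i(x_i)\le\varphi_k(x_k)\ \text{ for all }k\in N^j .
\]
An egalitarian split exists. Indeed, take a split that minimizes $\sum_i\int_0^{x_i}\varphi_i$. If it violated the condition, moving a small part of $x_i^j$ to airline $k$ would reduce this sum. The next lemma collects standard properties of these splits.

\begin{lemma}\label{splits}
Let $(y_i^j)$ and $(z_i^j)$ be egalitarian splits for the same passengers and itineraries, with nonnegative fares $p\le p'$ respectively, and with totals $y$ and $z$.
\begin{enumerate}
\item[(a)] $y\le z$. If $p^j<p'^j$ and $y_i^j>0$, then $y_i<z_i$.
\item[(b)] Let $t>0$ and $T=\{i:\varphi_i(y_i)\ge t\}$. In $(y_i^j)$, only tickets with $N^j\subseteq T$ pay members of $T$. Hence $y(T)=v_M(T)$.
\item[(c)] Every split of the fares $p$ with totals $y$ is egalitarian.
\item[(d)] If $p^j>0$, then $y_i>0$ for all $i\in N^j$.
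\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $H=\{i\in N(M):y_i\ge z_i\}$, and let $J$ be the set of tickets that pay some member of $H$ in the first split. Suppose that $j$ pays $i\in H$ in the first split and pays $k$ in the second. Then
\[
\varphi_k(z_k)\le\varphi_i(z_i)\le\varphi_i(y_i)\le\varphi_k(y_k),
\]
so $k\in H$. Therefore $y(H)\le p(J)\le p'(J)\le z(H)\le y(H)$. It follows that $y=z$ on $H$ and $p=p'$ on $J$, which gives both claims.

(b) A ticket with an airline outside $T$ pays only airlines of level below $t$.

(c) Suppose that $j$ pays $i$ in such a split, and apply (b) with $t=\varphi_i(y_i)$. The tickets whose airlines all lie in $T$ already give $T$ the amount $y(T)$. Hence $j$ is one of them.

(d) Ticket $j$ pays some $k$, and $\varphi_i(y_i)\ge\varphi_k(y_k)>0$.
\end{proof}

By (a), all egalitarian splits of a problem have the same totals. The \textbf{egalitarian rule} $D^\varphi$ selects these totals. If $\varphi_i(x)=x/\omega_i$ for positive numbers $\omega_i$, we call it a \textbf{weighted egalitarian rule}. If all scales are equal, we call it the \textbf{Dutta--Ray rule}, since it selects the solution of Dutta and Ray (1989) for the convex game $v_M$. In general, $D^\varphi$ selects a monotone-path Dutta--Ray solution of this game (Hokari, 2002).

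\begin{example}
A ticket of airlines 1 and 2 has fare 300, and a ticket of airlines 2 and 3 has fare 60. The Dutta--Ray rule gives $(150,150,60)$. If the second fare rises to 240, it gives $(180,180,180)$.
\end{example}

\section{Axioms}

The main theorem uses four axioms. The first is from Berganti\~nos and Lorenzo (2025).

\medskip
\textbf{Independence of empty flights.} If a problem is obtained from another by removing a flight that no passenger uses, each remaining airline receives the same in both.

\medskip
\textbf{Monotonicity.} More revenue hurts no airline. Formally, if $A'$ is obtained from $A$ by adding passengers or raising fares, then $R(A')\ge R(A)$.

\medskip
\textbf{Responsiveness.} Every carrier has a stake in a lone ticket. Formally, if $M=\{j\}$ and $i\in N^j$, then $R_i(A)$ is a strictly increasing and unbounded function of $p^j$.

\medskip
\textbf{Stability.} Every market has a stable booking.

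\medskip
In Sections 6 and 7 we also use \textbf{homogeneity} (multiplying all fares by $\lambda>0$ multiplies all amounts by $\lambda$) and two more axioms of Berganti\~nos and Lorenzo. \textbf{Additivity} requires $R(A)=R(A_{|B})+R(A_{|M\setminus B})$ for all $B\subseteq M$. \textbf{Flights equivalence} requires equal amounts for two airlines that operate the same number of legs on every ticket.

\begin{lemma}\label{basic}
Let $R$ satisfy independence of empty flights and monotonicity.
\begin{enumerate}
\item[(a)] $R(A)$ depends only on the tickets, so we may write $R(M)$. Airlines outside $N(M)$ receive zero.
\item[(b)] If $N(M)\cap N(M')=\emptyset$, then $R(M\cup M')=R(M)+R(M')$.
\item[(c)] $R(M)$ is continuous in the fares on $\mathbb R^M_+$, where a zero fare means that the ticket is absent.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Adding an empty flight changes no amount. This includes the amount of a new airline, because the total is fixed. Two networks $F$ and $F'$ for the same tickets can both be enlarged to $F\cup F'$, so they give the same amounts. If $i\notin N(M)$, we can choose a network in which $i$ has no flight.

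(b) By monotonicity and (a), the left side is at least the right side in each coordinate. Both have the same sum.

(c) Changing one fare by $\varepsilon$ moves all amounts in the same direction, and by $\varepsilon$ in total.
\end{proof}

\section{The family of egalitarian rules}

We first show that the egalitarian rules satisfy the axioms.

\begin{proposition}\label{suff}
Every egalitarian rule satisfies independence of empty flights, monotonicity, responsiveness and stability. Moreover, in any market, every sequence of bookings in which each is blocked through the next is finite.
\end{proposition}

\begin{proof}
The definition of $D^\varphi$ does not involve empty flights. Monotonicity is Lemma \ref{splits}(a), with absent tickets given a zero fare. By Lemma \ref{splits}(d), a lone ticket $j$ pays all its airlines. They therefore have a common level $t$, determined by $\sum_{i\in N^j}\varphi_i^{-1}(t)=p^j$. This gives responsiveness.

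To each booking associate the list of the levels of the airlines in $N$, in decreasing order. We show that blocking increases this list lexicographically. Since there are finitely many bookings, the remaining claims follow.

Let $B$ be blocked through $B'$, and let $y=D^\varphi(B)$ and $z=D^\varphi(B')$. Define
\[
G=\{i:z_i>y_i\},\qquad t=\max_{i\in G}\varphi_i(z_i),\qquad T=\{i:\varphi_i(y_i)\ge t\}.
\]
Then $T\cap G=\emptyset$. Every cancelled ticket has an airline in $G$, so $B_T=\{j\in B:N^j\subseteq T\}$ is contained in $B'$. By Lemma \ref{splits}(b), an egalitarian split of $B$ restricts to an egalitarian split of $B_T$ with the same totals on $T$. Monotonicity gives $z\ge y$ on $T$, and so $z=y$ on $T$.

Outside $T$, all levels are below $t$ under $B$, while the highest level under $B'$ is exactly $t$. Thus the two lists agree in their first $|T|$ entries, and the next entry is larger for $B'$.
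\end{proof}

This proof uses no property of the network or of the seat constraints. We now state our main result.

\begin{theorem}\label{main}
On the domain of Section 3, a rule satisfies independence of empty flights, monotonicity, responsiveness and stability if and only if it is an egalitarian rule.
\end{theorem}

The proof needs three lemmas. The first recovers the scales from the problems with one ticket. Call a market a \emph{triangle} if it has three passengers and no two of them can fly together.

\begin{lemma}\label{lone}
Let $R$ satisfy independence of empty flights, monotonicity and responsiveness, and suppose that every triangle has a stable booking. Then there is a scale system $\varphi$ such that $R=D^\varphi$ on all problems with one ticket. If $R$ is homogeneous, the scales can be taken linear.
\end{lemma}

\begin{proof}
Fix a passenger $j$ and an itinerary. For $i\in N^j$, let $r_i^j(p)$ be the amount of airline $i$ when $j$ flies alone and pays $p$. By responsiveness and Lemma \ref{basic}(c), $r_i^j$ is an increasing bijection of $[0,\infty)$. For $i,k\in N^j$, let $g_{ik}^j=r_k^j\circ(r_i^j)^{-1}$. Thus $k$ receives $g_{ik}^j(a)$ when $i$ receives $a$.

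Take legs $(e_i,i)$ and $(e_k,k)$ of $j$, with $i\ne k$. Take an airline $h\notin N^j$ and a route $e_h$ disjoint from $e_i$ and $e_k$. For $l\in\{i,k\}$, let $q_l$ be a new passenger who takes $(e_l,l)$, then a connecting flight of $h$, and then $(e_h,h)$. We claim that
\begin{equation}\label{triangle}
g_{kh}^{q_k}\circ g_{ik}^j=g_{ih}^{q_i}.
\end{equation}
Otherwise there is a fare for $j$ at which $i$ receives $a$, $k$ receives $b$, and $g_{kh}^{q_k}(b)\neq g_{ih}^{q_i}(a)$. The roles of $i$ and $k$ are symmetric, so we may choose numbers with
\[
g_{kh}^{q_k}(b)<c_k<c_i<g_{ih}^{q_i}(a).
\]
Set the fare of $q_l$ so that $h$ receives $c_l$ when $q_l$ flies alone. Then $k$ receives more than $b$ from $q_k$, and $i$ receives less than $a$ from $q_i$.

Give each of the flights $(e_i,i)$, $(e_k,k)$ and $(e_h,h)$ a single departure with one seat, the last of them at the latest date. Give every other leg a departure of its own. This is a triangle. Coalition $\{h,k\}$ blocks $\{j\}$ through $\{q_k\}$. Coalition $\{h,i\}$ blocks $\{q_k\}$ through $\{q_i\}$. Coalition $N^j$ blocks $\{q_i\}$ and $\emptyset$ through $\{j\}$. This contradiction proves (\ref{triangle}).

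If two tickets both contain $(e_i,i)$ and $(e_k,k)$, we can use the same $h$, $q_i$ and $q_k$ for both. By (\ref{triangle}), they have the same function $g_{ik}$.

Now let $j$ and $j'$ be any two tickets involving $i$ and $k$, with legs of these airlines on routes $e_i,e_k$ and $e_i',e_k'$. These routes use at most eight airports. Since $|V|\ge12$, there are two disjoint routes $\bar e_i,\bar e_k$ that avoid them. The routes $e_i$ and $e_k$ are disjoint or consecutive, so some itinerary contains $(e_i,i)$, $(e_k,k)$, $(\bar e_i,i)$ and $(\bar e_k,k)$. The same holds for $e_i'$ and $e_k'$. Applying the previous paragraph three times gives $g_{ik}^j=g_{ik}^{j'}$.

We may therefore drop the superscript. A ticket involving $i$, $k$ and $l$ shows that $g_{kl}\circ g_{ik}=g_{il}$. Fix an airline $l$ and put $\varphi_i=g_{il}$. Then $\varphi_k\circ g_{ik}=\varphi_i$, so all airlines of a lone ticket have the same level. Under homogeneity each $r_i^j$ is linear, and so is each $\varphi_i$.
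\end{proof}

The second lemma tells us when an allocation comes from a positive split.

\begin{lemma}\label{interior}
Let $M$ be connected, and let $x\in\mathbb R^{N(M)}$ satisfy $x(N(M))=p(M)$. Then $x$ is the vector of totals of a positive split if and only if
\begin{equation}\label{strict}
x(S)>v_M(S)\quad\text{whenever }\emptyset\ne S\subsetneq N(M).
\end{equation}
\end{lemma}

\begin{proof}
By connectedness, some ticket has airlines both inside and outside $S$. In a positive split it pays a member of $S$, which gives (\ref{strict}).

For the converse we use the supply--demand theorem of Gale (1957): if $\tilde p$ and $\tilde x$ are nonnegative, have the same sum, and satisfy $\tilde p(J)\le \tilde x(N(J))$ for all $J\subseteq M$, then $\tilde x$ is the vector of totals of a split of $\tilde p$. Let $d_i$ be the number of tickets of airline $i$, and put $\tilde p^j=p^j-\eta|N^j|$ and $\tilde x_i=x_i-\eta d_i$. By (\ref{strict}), the conditions hold for small $\eta>0$. Add $\eta$ to every entry of the resulting split.
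\end{proof}

We will argue by induction on the following measure. Call an interline ticket \emph{long} if each of its airlines operates three of its legs on pairwise disjoint routes, and \emph{short} otherwise. The \emph{size} of a set of tickets is the triple
\[
(\text{number of interline tickets},\ \text{number of short tickets},\ \text{number of tickets}).
\]
Sizes are compared lexicographically, which is a well-ordering. The size does not depend on the fares, and a proper subset has smaller size.

The third lemma is the central step. Suppose that a ticket pays two airlines at different levels. We offer each of them a deal with an outside airline. The lower airline gains by leaving for its deal, the higher airline can then outbid it, and the higher airline prefers to return to the original tickets. The difficulty is that a coalition may keep any part of the original tickets, and all these intermediate bookings must be blocked too.

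\begin{lemma}\label{ring}
Let $R$ satisfy the four axioms of Theorem \ref{main}, and let $D=D^\varphi$ be an egalitarian rule. Let $|M|\ge2$, and suppose that $R=D$ on all sets of tickets of smaller size than $M$. If $x=R(M)$ is the vector of totals of a positive split, then $x=D(M)$.
\end{lemma}

\begin{proof}
Fix a positive split $(x_i^j)$ with totals $x$, and suppose that it is not egalitarian. Then some ticket $j^*$ has two airlines, which we call 1 and 2, with $\varphi_1(x_1)>\varphi_2(x_2)$. Take an airline outside $N(M)$ and call it 0. Define $b_1>b_2>0$ by
\[
\varphi_0(b_i)=\varphi_i(x_i),\qquad i=1,2.
\]

\emph{Step 1. The market.} For $i=1,2$ we define a set $K_i\subseteq M$. If $j^*$ is short, or if it is the only ticket of airline $i$, let $K_i=\{j^*\}$. Otherwise let $K_i=\{j^*,j_i\}$, where $j_i$ is another ticket of airline $i$, chosen interline if possible.

For each $j\in M$ and $i\in N^j$, mark one leg of $j$ operated by $i$. When $j_i$ is defined, we choose the marked legs of airline $i$ in $j^*$ and $j_i$ to be disjoint. This is possible because $j^*$ is then long, and a route meets at most two of three disjoint routes. Each marked leg gets its own departure with one seat, which we call \emph{seat} $(j,i)$. There is also a one-seat departure of airline 0, called \emph{seat} 0. Every other leg has a departure that no other passenger requests.

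Let $0\le\delta<\min x_i^j$. The passengers are as follows.
\begin{itemize}
\item Each $j\in M$, with its original fare. It needs the seats $(j,i)$ for $i\in N^j$.
\item A one-leg passenger $o_{ji}$ for each interline $j\in M$ and each $i\in N^j$, except for $(j,i)=(j^*,1)$. It needs seat $(j,i)$ and pays $x_i^j-\delta$.
\item Two passengers $q_1$ and $q_2$. Passenger $q_i$ flies with airlines $i$ and 0, and needs seat 0 and the seats $(j,i)$ for $j\in K_i$. Their fares are
\[
p^{q_1}=b_1+\sum_{j\in K_1}x_1^j-\delta,\qquad p^{q_2}=b_2+\sum_{j\in K_2}x_2^j+|M|\delta .
\]
\end{itemize}

The itinerary of $q_i$ has six legs, operated alternately by $i$ and 0. The first leg uses seat $(j^*,i)$. The third uses seat $(j_i,i)$ if $j_i$ is defined, and any route disjoint from the first otherwise. The first three legs of $q_1$ and $q_2$ visit at most eight airports altogether. Both passengers then visit the same three further airports, and their common last leg uses seat 0. Thus $q_1$ and $q_2$ are long. To obtain increasing dates, let the passengers of $M$ travel one after another, starting with $j^*$, and put seat 0 last.

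The set of bookings does not depend on $\delta$, and $M$ is a booking.

\medskip
\emph{Step 2. $R(B)=D(B)$ for every booking $B\ne M$.} Suppose first that $B$ contains neither $q_1$ nor $q_2$. If $B$ omits an interline ticket of $M$, it has fewer interline tickets. If not, it contains no $o_{ji}$ and is a proper subset of $M$. In both cases it has smaller size.

Now let $q_i\in B$. Then $B$ contains neither the other passenger $q_{3-i}$ nor any member of $K_i$. If $j^*$ is short, $B$ has no more interline tickets than $M$ and has fewer short ones. If $K_i$ has two interline tickets, $B$ has fewer interline tickets. Again $B$ has smaller size.

In the remaining case, $j^*$ is long and is the only interline ticket of $i$ in $M$. Let $B_1$ consist of $q_i$ and the online tickets of $i$ in $B$, all of which lie in $M\setminus K_i$. The set $B_2=B\setminus B_1$ involves neither 0 nor $i$, and it has fewer interline tickets than $M$. The size of $B_1$ is $(1,0,|B_1|)$. Either $|K_i|=2$ or $B_1=\{q_i\}$, so $|B_1|<|M|$. Thus $B_1$ and $B_2$ have smaller size than $M$, and Lemma \ref{basic}(b), applied to $R$ and to $D$, gives $R(B)=D(B)$.

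\medskip
\emph{Step 3. Deviations that are always available.} For $i\in N(M)$, let $O_i$ be the set of all online passengers of airline $i$ in the market. From any booking, airline $i$ can replace its passengers with $O_i$. By Lemma \ref{basic} it then receives $p(O_i)$. For $i\ne1$, this amount tends to $x_i$ as $\delta\to0$.

For $i=1,2$, let $Q_i$ consist of $q_i$ and those members of $O_i$ that do not need a seat of $q_i$. From any booking, coalition $\{0,i\}$ can replace its passengers with $Q_i$. By Lemma \ref{basic}(b) and Step 2, it then receives $D(Q_i)$. At $\delta=0$ this gives $b_i$ to airline 0 and $x_i$ to airline $i$, since these amounts come from a split and have equal levels.

For $\delta>0$ we have $p(Q_2)>b_2+x_2$, because $Q_2$ contains fewer than $|M|$ passengers $o_{j2}$. Divide $p(Q_2)$ between 0 and 2 at equal levels. Then 0 gets more than $b_2$, and 2 gets more than $x_2$, which in turn exceeds its online fares in $Q_2$. So this division comes from a split and equals $D(Q_2)$. Hence $\{0,2\}$ blocks $M$ for every $\delta>0$.

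By stability, and since there are finitely many bookings, some booking $B\ne M$ is stable along a sequence of positive values $\delta\to0$. Let $y^\delta=D(B)$ at the fares given by $\delta$, and let $y=y^0$. By Lemma \ref{basic}(c), $y^\delta\to y$. None of the above deviations blocks $B$, so
\begin{equation}\label{bounds}
y_i\ge x_i\ \text{ for all } i\in N(M)\setminus\{1\},\qquad\text{and}\qquad y_1\ge x_1\ \text{ or }\ y_0\ge b_1 .
\end{equation}

\emph{Step 4. $B$ fills every seat $(j,i)$ and contains $q_1$.} In this step $\delta=0$. Put $x_0=b_i$ if $q_i\in B$, and $x_0=0$ if $B$ contains neither $q_1$ nor $q_2$. Consider the \emph{nominal split} of $B$, in which the occupant of seat $(j,i)$ pays $x_i^j$ to airline $i$ for that seat, and $q_i$ pays $b_i$ to airline 0. Its totals $z$ satisfy $z\le x$. In particular $v_B(S)\le z(S)\le x(S)$ for all $S$.

We claim that $y_1\ge x_1$. Otherwise $y_0\ge b_1$ by (\ref{bounds}), and the set $T=\{i:\varphi_i(y_i)\ge\varphi_0(b_1)\}$ contains 0 but not 1. In an egalitarian split airline 0 cannot then be paid by $q_1$. So $q_2\in B$ and $x_0=b_2<y_0$. Together with (\ref{bounds}), this gives $y(T)>x(T)\ge v_B(T)$, contradicting Lemma \ref{splits}(b).

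We also have $y_0\ge x_0$. Otherwise $q_i\in B$ for some $i$, and $y_0<b_i$. Since $y_i\ge x_i$, airline 0 is then at a lower level than $i$. So it receives the whole fare of $q_i$, which exceeds $b_i$. This is a contradiction.

Thus $y\ge x\ge z$. Since $y$ and $z$ have the same sum, $y=x=z$. All $x_i^j$ are positive, so $z=x$ means that every seat $(j,i)$ is filled. By Lemma \ref{splits}(c), the nominal split is egalitarian. Hence $j^*\notin B$, because $j^*$ would pay airline 1 although airline 2 is at a lower level. The only other passenger who can fill seat $(j^*,1)$ is $q_1$. So $q_1\in B$, $q_2\notin B$ and $y_0=b_1$.

\medskip
\emph{Step 5. $B$ is blocked through $M$.} Let $\delta>0$. Since $q_2\notin B$, no fare in $B$ is higher than at $\delta=0$, and the fares in $B\setminus M$ are strictly lower. By Lemma \ref{splits}(a), $y^\delta\le y$. Consider an egalitarian split of $B$ at $\delta$. Each $o_{ji}\in B$ pays airline $i$. Also $q_1$ pays airline 1, since its fare exceeds $b_1\ge y_0^\delta$. The strict part of Lemma \ref{splits}(a) now gives $y_i^\delta<x_i$ for every $i\in N(M)$ that carries a passenger of $B\setminus M$.

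Let $S=N(M\setminus B)$, which is nonempty. If $j\in M\setminus B$ and $i\in N^j$, then seat $(j,i)$ is filled by a passenger of $B\setminus M$. So every member of $S$ strictly prefers $M$ to $B$. Conversely, each passenger of $B\setminus M$ occupies a seat $(j,i)$ with $j\in M\setminus B$, and so flies with a member of $S$. Hence $S$ blocks $B$ through $M$ for every $\delta>0$. This contradicts the choice of $B$.
\end{proof}

Lemma \ref{ring} applies only when the rule happens to select the totals of a positive split. To finish, we find one fare vector where this occurs, spread the conclusion by continuity, and reach the other fare vectors by monotonicity.

\medskip
\begin{proof}[Proof of Theorem \ref{main}]
One direction is Proposition \ref{suff}. Let $R$ satisfy the four axioms, take $\varphi$ from Lemma \ref{lone}, and write $D=D^\varphi$. We prove that $R(M)=D(M)$ by induction on the size of $M$. This holds if $|M|\le1$. If $M$ is not connected, it follows from Lemma \ref{basic}(b) and the induction hypothesis.

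So let $M$ be connected, with $|M|\ge2$. We fix its passengers and itineraries and let the fares vary, writing $R(p)$ and $D(p)$. Call a fare vector \emph{flat} if it has a positive split at which all airlines on the tickets have the same level. Such a split is egalitarian. Let $\Omega$ be the set of flat fare vectors of $M$.

\medskip
\emph{Step 1. $R(p)=D(p)$ for some $p\in\Omega$.} Choose $j$ such that $M'=M\setminus\{j\}$ is connected. For instance, take a leaf of a spanning tree of the graph that joins tickets with a common airline. Let $P=N(M')$. Give $M'$ flat fares, with totals $a$. By the induction hypothesis, $R(M')=a$.

Let $x^\pi$ be the allocation chosen by $R$ when $j$ is added with fare $\pi\ge0$. It is continuous and nondecreasing in $\pi$. Since $N^j$ meets $P$, monotonicity and responsiveness imply that $x^\pi(P)$ is unbounded. So there is a largest $\bar\pi$ such that $x^{\bar\pi}=a$ on $P$. For $\pi>\bar\pi$ we have $x^\pi\ge a$ on $P$ and $x^\pi(P)>a(P)$. Also, each airline in $N^j$ receives at least what it would get from $j$ alone, which is positive.

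We check (\ref{strict}) for $x=x^\pi$, with $\pi$ slightly above $\bar\pi$. Let $\emptyset\ne S\subsetneq N(M)$.
\begin{itemize}
\item If $N^j\not\subseteq S$, then $v_M(S)=v_{M'}(S\cap P)\le a(S\cap P)\le x(S)$. The first inequality is strict if $S\subsetneq P$, by Lemma \ref{interior}. The second is strict if $S=P$ or $S\not\subseteq P$.
\item If $N^j\subseteq S$, then $L=N(M)\setminus S$ is a nonempty proper subset of $P$. Let $J\subseteq M'$ be the set of tickets with an airline in $L$. Then $x(S)-v_M(S)=p(J)-x(L)$. In the positive split of $M'$, some ticket of $J$ also pays an airline outside $L$, so $p(J)>a(L)$. As $\pi$ decreases to $\bar\pi$, $x^\pi(L)$ tends to $a(L)$. So the difference is positive for $\pi$ near $\bar\pi$.
\end{itemize}
By Lemma \ref{interior}, $x$ comes from a positive split. By Lemma \ref{ring}, $R$ and $D$ agree at these fares. The positive split is egalitarian by Lemma \ref{splits}(c), so the airlines of each ticket have equal levels. Since $M$ is connected, the fares are flat.

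\medskip
\emph{Step 2. $R(p)=D(p)$ for all $p\in\Omega$.} The flat fare vectors are those of the form
\[
p^j=\sum_{i\in N^j}\lambda_i^j\,\varphi_i^{-1}(t),\qquad\text{with } t>0,\quad \lambda_i^j>0,\quad \sum_{j:\,i\in N^j}\lambda_i^j=1 .
\]
So $\Omega$ is a continuous image of a convex set, and it is connected. The subset of $\Omega$ where $R=D$ is nonempty by Step 1, and closed in $\Omega$ by continuity. It is also open in $\Omega$. Indeed, at a point of this subset $R(p)$ comes from a positive split, so it satisfies (\ref{strict}). These inequalities persist at nearby fares, where Lemmas \ref{interior} and \ref{ring} give $R=D$. Hence the subset is all of $\Omega$.

\medskip
\emph{Step 3. $R(p)=D(p)$ for all positive $p$.} Let $(y_i^j)$ be an egalitarian split with totals $y=D(p)$. Fix $k\in N(M)$ and let $t=\varphi_k(y_k)$, which is positive by Lemma \ref{splits}(d). Put
\[
T=\{i:\varphi_i(y_i)\ge t\},\qquad M_T=\{j\in M:N^j\subseteq T\}.
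\]
By Lemma \ref{splits}(b), each $i\in T$ receives all of $y_i$ from $M_T$. Let $d_i\ge1$ be the number of its tickets in $M_T$. For $0<s<t$ and $0<\eta<1$, define new fares for $j\in M_T$ by
\[
\tilde p^j=\sum_{i\in N^j}\varphi_i^{-1}(s)\left((1-\eta)\frac{y_i^j}{y_i}+\frac{\eta}{d_i}\right).
\]
These fares are flat, with common level $s$. The rule $R$ agrees with $D$ on $M_T$ at these fares, by Step 2 if $M_T=M$ and by the induction hypothesis otherwise. So it gives $\varphi_k^{-1}(s)$ to airline $k$.

Since $\varphi_i^{-1}(s)<y_i$ for all $i\in T$, we have $\tilde p^j<p^j$ for all $j\in M_T$ when $\eta$ is small. Monotonicity gives $R_k(p)\ge\varphi_k^{-1}(s)$. Letting $s$ increase to $t$, we obtain $R_k(p)\ge y_k$. This holds for every $k\in N(M)$, and both vectors have the same sum. Hence $R(p)=y$.
\end{proof}

We now show that the four axioms are independent.
\begin{itemize}
\item Divide the total revenue equally among all airlines in $N$. A booking of maximal revenue is stable. This rule fails only independence of empty flights.

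\item Divide the revenue of each connected component of $M$ equally among its airlines. This rule fails only monotonicity. For stability we use a greedy argument, as in Jackson (2003). Choose a connected booking with the highest revenue per airline, delete its airlines and all passengers who fly with them, and repeat while passengers remain. Suppose that a coalition blocks the union of the chosen sets. It must contain a deleted airline, since every passenger flies with one. Take a member deleted at the earliest stage. The sets chosen before that stage remain components after the deviation. So the new component of this member, if it has one, was available at that stage, and the member does not gain.

\item Give each fare to the airline with the smallest label on the ticket. This rule fails only responsiveness. A deviation does not affect airlines whose labels exceed all those in the coalition. So blocking lexicographically increases the vector of amounts, read from the largest label down, and the rule is stable.

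\item The weighted flights rule with equal weights fails only stability, by Example \ref{ex}.
\end{itemize}

\section{The Dutta--Ray rule}

One further axiom determines the form of the scales.

\begin{corollary}\label{DR}
Among the rules satisfying the four axioms of Theorem \ref{main},
\begin{enumerate}
\item[(a)] those satisfying homogeneity are the weighted egalitarian rules;
\item[(b)] the only one satisfying flights equivalence is the Dutta--Ray rule.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The proof of Theorem \ref{main} uses the scales of Lemma \ref{lone}, which are linear under homogeneity. Conversely, with linear scales a positive multiple of an egalitarian split is egalitarian.

(b) Consider a lone ticket with fare $2a$, one leg operated by $i$ and one by $k$. Flights equivalence gives $a$ to each airline, so $\varphi_i(a)=\varphi_k(a)$. Conversely, let the scales be equal and let $i$ and $k$ carry the same passengers. If $x_i>x_k$, then no ticket pays $i$, which is impossible.
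\end{proof}

Under an egalitarian rule, an airline receives nothing from a ticket shared with a partner at a lower level. It may then prefer a very cheap passenger of its own. By Theorem \ref{main}, no rule satisfying the four axioms avoids this problem.

\begin{proposition}\label{price}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] Let $R$ satisfy the four axioms of Theorem \ref{main}, and let $\varepsilon>0$. There is a market with $n$ airlines and itineraries of at most two legs in which every stable booking earns less than a fraction $1/n+\varepsilon$ of the maximal revenue.
\item[(b)] Under the Dutta--Ray rule, every market with $n$ airlines has a stable booking that earns at least a fraction $1/n$ of the maximal revenue.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $R=D^\varphi$. Take $n$ airlines and name them so that $a=\varphi_1^{-1}(1)$ is the smallest of the numbers $\varphi_i^{-1}(1)$. Airline 1 has an online passenger who pays $a$ and competes with nobody. It also has a departure with $n-1$ seats. These seats are requested by $n-1$ online passengers who pay $\eta$ each and, for each $i\ne1$, by a passenger who continues with airline $i$ and pays $a$.

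In a booking containing the first passenger, it is egalitarian to give each interline fare entirely to the partner. Indeed, airline 1 then has level at least 1 and each partner has level at most 1. By monotonicity, in any booking with $k$ cheap passengers airline 1 receives at most $a+k\eta$. It can secure $a+(n-1)\eta$ alone. So every stable booking contains all the cheap passengers and earns at most $a+(n-1)\eta$, while $na$ is attainable. Take $\eta$ small.

(b) By the proof of Proposition \ref{suff}, a booking with the lexicographically largest list of levels is stable. Its richest airline receives at least as much as the richest airline in a booking of maximal revenue, and hence at least $1/n$ of that revenue.
\end{proof}

\section{Additive rules}

IATA settles each ticket separately, and additivity appears in every characterization of Berganti\~nos and Lorenzo (2025). Note that independence of empty flights, responsiveness and additivity together imply monotonicity, since each fare is then divided among its own carriers in amounts that increase with the fare.

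\begin{corollary}\label{imp}
No rule satisfies independence of empty flights, responsiveness, additivity and stability.
\end{corollary}

\begin{proof}
By Theorem \ref{main}, such a rule is egalitarian. A lone ticket of two airlines pays both. If we add an online ticket of the first airline with a large enough fare, the second airline receives the whole interline fare. This contradicts additivity.
\end{proof}

In particular, the Shapley rule is not stable. Additivity is compatible with a weaker requirement. A rule satisfies \textbf{one-passenger stability} if every market has a booking $B$ that is not blocked through any $B'$ with $|B'\setminus B|\le1$. The next result is the counterpart for airlines of the characterization of Pycia (2012).

\begin{proposition}\label{additive}
A rule satisfies independence of empty flights, responsiveness, additivity and one-passenger stability if and only if there is a scale system $\varphi$ such that
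\[
R(M)=\sum_{j\in M}D^\varphi(\{j\})\quad\text{for all }M.
\]
The only such rule that satisfies flights equivalence is the Shapley rule.
\end{proposition}

\begin{proof}
In a triangle the two notions of stability coincide. So Lemma \ref{lone} and additivity give the formula.

Conversely, the formula clearly gives the first three axioms. Let $t_j$ be the common level of the airlines of $j$ in $D^\varphi(\{j\})$. Build a booking $B$ by considering the passengers in decreasing order of $t_j$ and accepting each one who can still be seated. Suppose that $S$ blocks $B$ through $B'$, with $|B'\setminus B|\le 1$. Cancellations alone benefit nobody, so $B'\setminus B=\{j\}$ for some $j$. When $j$ was rejected, one of its departures was full. So some $j'$ with $t_{j'}\ge t_j$ is cancelled. An airline $i\in S\cap N^{j'}$ loses at least $\varphi_i^{-1}(t_{j'})$ and gains at most $\varphi_i^{-1}(t_j)$, a contradiction.

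As in Corollary \ref{DR}, flights equivalence holds exactly when the scales are equal. The formula then gives the Shapley rule.
\end{proof}

\begin{corollary}
For every choice of weights $w$, there is a market with three passengers that has no stable booking under $W^w$.
\end{corollary}

\begin{proof}
Otherwise, by Lemma \ref{lone}, $W^w$ agrees with some $D^\varphi$ on lone tickets. Take a ticket with three legs, operated by three different airlines, and transfer the third leg to the second airline. Under $W^w$ the amount of the first airline does not change. Under $D^\varphi$ it strictly increases.
\end{proof}

\section{Conclusions}

We have asked which revenue allocation rules keep an alliance stable when its members choose their passengers. On our domain, and among the rules that satisfy independence of empty flights, monotonicity and responsiveness, the answer is the family of egalitarian rules. IATA's procedure is outside this family whatever its weights, and it fails even one-passenger stability.

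The table collects the properties of the rules. Superscripts refer to the results in which an axiom is used to characterize the rule or family.

\begin{center}
\begin{tabular}{|l|l|l|l|l|}
\hline
Axioms & $W^w$ & Shapley & Egalitarian & Dutta--Ray\\ \hline
Ind.\ empty flights & Yes & Yes$^{\ref{additive}}$ & Yes$^{\ref{main}}$ & Yes$^{\ref{DR}}$\\ \hline
Monotonicity & Yes & Yes & Yes$^{\ref{main}}$ & Yes$^{\ref{DR}}$\\ \hline
Responsiveness & Yes & Yes$^{\ref{additive}}$ & Yes$^{\ref{main}}$ & Yes$^{\ref{DR}}$\\ \hline
Stability & No & No & Yes$^{\ref{main}}$ & Yes$^{\ref{DR}}$\\ \hline
One-passenger stab. & No & Yes$^{\ref{additive}}$ & Yes & Yes\\ \hline
Additivity & Yes & Yes$^{\ref{additive}}$ & No & No\\ \hline
Flights equivalence & Not always & Yes$^{\ref{additive}}$ & Not always & Yes$^{\ref{DR}}$\\ \hline
\end{tabular}
\end{center}

These results do not by themselves recommend the egalitarian rules, since Proposition \ref{price} shows that they can be very wasteful. An alliance that always wants a stable booking of maximal revenue must give up one of the other three axioms. Pooling all revenue achieves this, at the price of paying airlines that carry nobody.

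Our instability proofs choose the network and may bring in an additional airline. For a fixed network and a fixed set of airlines, more rules may be stable, and we do not characterize them. It would also be interesting to know how much revenue can be recovered if coalitions deviate only for a substantial gain.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alcalde-Unzu, J., Gallo, O., Inarra, E., Moreno-Ternero, J.D. (2024). Solidarity to achieve stability. \emph{European Journal of Operational Research}; arXiv:2302.07618.

Aumann, R.J. (1959). Acceptable points in general cooperative $n$-person games. In \emph{Contributions to the Theory of Games IV}. Princeton University Press.

Berganti\~nos, G., Lorenzo, L. (2025). Applying an axiomatic approach to revenue allocation in airlines problems. arXiv preprint.

Bir\'o, P., Cs\'aji, G., Schlotter, I. (2025). Stable hypergraph matching in unimodular hypergraphs. arXiv:2502.08827.

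Calleja, P., Llerena, F., Sudh\"olter, P. (2021). Axiomatizations of Dutta-Ray's egalitarian solution on the domain of convex games. \emph{Journal of Mathematical Economics} 95, 102477.

Chen, H.-L., Roughgarden, T., Valiant, G. (2010). Designing network protocols for good equilibria. \emph{SIAM Journal on Computing} 39.

Dutta, B., Mutuswami, S. (1997). Stable networks. \emph{Journal of Economic Theory} 76.

Dutta, B., Ray, D. (1989). A concept of egalitarianism under participation constraints. \emph{Econometrica} 57.

Farrell, J., Scotchmer, S. (1988). Partnerships. \emph{Quarterly Journal of Economics} 103.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Mathematics of Operations Research} 5.

Gale, D. (1957). A theorem on flows in networks. \emph{Pacific Journal of Mathematics} 7.

Gale, D., Shapley, L.S. (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69.

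Gopalakrishnan, R., Marden, J.R., Wierman, A. (2014). Potential games are necessary to ensure pure Nash equilibria in cost sharing games. \emph{Mathematics of Operations Research} 39; arXiv:1402.3610.

Harks, T., Klimm, M., M\"ohring, R.H. (2013). Strong equilibria in games with the lexicographical improvement property. \emph{International Journal of Game Theory} 42.

Hokari, T. (2002). Monotone-path Dutta-Ray solutions on convex games. \emph{Social Choice and Welfare} 19.

Hu, X., Caldentey, R., Vulcano, G. (2013). Revenue sharing in airline alliances. \emph{Management Science} 59.

Jackson, M.O. (2003). The stability and efficiency of economic and social networks. In \emph{Advances in Economic Design}. Springer.

Jackson, M.O., van den Nouweland, A. (2005). Strongly stable networks. \emph{Games and Economic Behavior} 51.

Kimms, A., \c{C}etiner, D. (2012). Approximate nucleolus-based revenue sharing in airline alliances. \emph{European Journal of Operational Research} 220.

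Pycia, M. (2012). Stability and preference alignment in matching and coalition formation. \emph{Econometrica} 80.

\endgroup

\end{document}
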